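\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ntr}{\overline{\mathrm{tr}}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathcal{E}}
\allowdisplaybreaks

\title{Rough \& Unpinned:\\ Gradient Flow through Dense Spurious Minima\\ and its Optimality in Spiked Matrix-Tensor Models of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add the noise of a Gaussian tensor of large order $p$ to an arbitrary smooth loss on the high-dimensional sphere. The gradient of the noise may be far larger than that of the smooth loss, and there are then exponentially many local minima within distance $O(p^{-1/2})$ of any given point.
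We prove that plain gradient flow is stopped by none of them. It follows the trajectory of the noiseless flow up to a change of time, with an error that vanishes as $p\to\infty$, and in a time that does not depend on the dimension.
Under a weak force its velocity is at least the fourth power of the force, up to a logarithm, which is the creep exponent predicted in physics.
We apply this to the spiked matrix-tensor model. From any fixed positive initial overlap, as $p\to\infty$, gradient flow reaches the information-theoretic threshold and the Bayes-optimal overlap. It then strictly outperforms maximum-likelihood approximate message passing, reversing the ordering observed for $p=3,4$.
\end{abstract}

\tableofcontents

\section{Introduction}

Guarantees for descent algorithms in non-convex problems usually come from showing that the algorithm meets no bad local minimum. Sarao Mannelli, Krzakala, Urbani and Zdeborov\'a \cite{passed} gave evidence that this is not the whole explanation. In the spiked matrix-tensor model they found numerically that gradient flow (GF) recovers the signal in part of the region where the Kac-Rice formula counts exponentially many spurious minima. They also found that maximum-likelihood approximate message passing (ML-AMP) does strictly better than GF. They left open how spurious minima are related to the performance of descent in a generic optimization problem. A formula for the GF threshold was later conjectured in \cite{afraid}.

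Rigorous results on dynamics in such landscapes mostly concern a diverging signal-to-noise ratio \cite{bgj}, a trivial landscape \cite{hs-triv}, or the matrix model \cite{ggy}. Inside a glassy phase without signal, low-temperature Langevin dynamics reaches the threshold energy of the pure $p$-spin model \cite{sellke}, and Langevin dynamics does not find stable wells in bounded time \cite{hs-wells}. For a general loss with a small rough perturbation, the known guarantees add thermal noise or smoothing in order to leave the shallow minima \cite{zlc,jlgj}. In low dimension this is needed, because a rough perturbation pins the flow once its gradient dominates that of the smooth part, see \cite{menon}.

The closest earlier work is in physics. Horner \cite{horner} studied a particle pulled by a constant force through an infinite-dimensional random potential, and predicted creep rather than pinning when the correlations are short-ranged. Thalmann \cite{thalmann} treated zero temperature and predicted a velocity proportional to the fourth power of the force. Both works rest on scaling assumptions and numerical integration.

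{\bf Main Results:} We study a smooth loss perturbed by tensor noise of order $p$, with variance parameter $\Delta_p$ as in \cite{passed}. A small $\Delta_p$ gives the tensor a large weight and makes the landscape rough. The dimension $N$ tends to infinity first.
\begin{itemize}
\item The perturbed loss has exponentially many local minima within distance $O(p^{-1/2})$ of any given point (Theorem~\ref{thm:land}).
\item For large $p$, GF nevertheless follows the gradient flow of the smooth loss up to a change of time, with an explicit bound on the slow-down (Theorem~\ref{thm:main}). This is our main theorem. The smooth loss needs no symmetry or randomness, and the algorithm uses no noise.
\item In the spiked matrix-tensor model with matrix noise $\Delta_2<1$, GF started from a fixed overlap $m_0>0$ reaches an overlap that tends to the Bayes-optimal value $\sqrt{1-\Delta_2}$ as $p\to\infty$. ML-AMP reaches a strictly smaller overlap, or none (Theorem~\ref{thm:smt} and Table~\ref{tab}).
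\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Regime & Condition for recovery\\
\midrule
GF, conjectured in \cite{afraid} & $p$ fixed, $m_0\to0$ & $\Delta_p>(p-1)\Delta_2^2/(1-\Delta_2)$\\
ML-AMP \cite{passed} & small $m_0$ & $\Delta_p>\Delta_2^2/(1-\Delta_2)$\\
GF, proved here & $m_0$ fixed, $p\ge K$ & $\Delta_p\ge K(\log p)^2/p$ suffices\\
\bottomrule
\end{tabular}
\caption{The roughness that each algorithm tolerates at a fixed $\Delta_2<1$. The constant $K$ depends on $m_0$ and $\Delta_2$. Our results do not decide the limit in the first line.}
\label{tab}
\end{table}

\section{Problem Definition}

Let $\Sph$ be the unit sphere of $\mathbb R^N$, and let $W$ be a tensor of order $p$ with independent standard Gaussian entries. The tensor noise is
\begin{equation}
H(x)=\frac{\vartheta}{\sqrt N}\sum_{i_1,\dots,i_p}W_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \vartheta=\frac1{\sqrt{p\Delta_p}} .
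\end{equation}
Its covariance is $Q(\ip xy)/N$ with $Q(q)=\vartheta^2q^p$. Its correlation length is $p^{-1/2}$, and its gradient at a typical point has norm $\Delta_p^{-1/2}$. We write
\[
\sigma=\sqrt{Q''(1)}=\sqrt{(p-1)/\Delta_p}\le p\vartheta,\qquad \kappa=\vartheta\log p .
\]

For $L\ge1$, we call $f\in C^3(\mathbb R^N)$ \emph{$L$-smooth} if on the closed unit ball
\[
\|\nabla f\|\le L,\qquad \|\nabla^2f\|_{\rm op}\le L,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le L\sqrt N\,\|x-x'\| .
\]
This covers quadratic forms of bounded norm. With high probability it also covers spin glass energies of bounded order, and empirical risks of generalized linear models with $\Theta(N)$ Gaussian samples and a loss with three bounded derivatives.

The loss is $\mathcal L=-f-H$. Let $F(x)=(I-xx^T)\nabla f(x)$ be the smooth force. It is $3L$-Lipschitz on the unit ball. We compare the gradient flow $x_t$ of $\mathcal L$ with the smooth flow $y_u$:
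\begin{align}
\dot x_t&=\nabla (f+H)(x_t)-\mu_tx_t, & \mu_t&=\ip{x_t}{\nabla f(x_t)}+pH(x_t),\label{eq:flow}\\
\dot y_u&=F(y_u), & y_0&=x_0\in\Sph .
\end{align}
Both $f$ and $x_0$ are deterministic and may depend on $N$ and $p$ in any way. Random choices that are independent of $W$ are covered by conditioning.

In the spiked matrix-tensor model with signal $x^*\in\Sph$, the negative log-likelihood divided by $N$ is, up to a constant,
\begin{equation}\label{eq:smt}
\mathcal L(x)=-\tfrac12\ip x{Mx}-\vartheta^2\ip x{x^*}^p-H(x),\qquad M=\frac{x^*x^{*T}}{\Delta_2}+\frac{\mathbb W}{\sqrt{\Delta_2}} .
\end{equation}
Here $\mathbb W$ is an independent GOE matrix with limiting spectrum $[-2,2]$. This is the loss of \cite{passed} in its rotation-invariant form, in which entries with repeated indices are also observed.

\section{Landscape Characterization}

In this section $h=H/\vartheta$, and a cap of radius $r$ is the set of points of $\Sph$ within Euclidean distance $r$ of a given one. We use the Sudakov-Fernique and Borell-TIS inequalities \cite{adler}. Since $\E(h(x)-h(y))^2\le p\|x-y\|^2/N$, comparison with a linear field gives
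\begin{equation}\label{eq:cap}
\E\sup h\le1\quad\text{on every cap of radius }p^{-1/2}.
\end{equation}
The sphere is covered by $(3\sqrt p)^N$ such caps. On each of them $\sup h>1+\sqrt{2\log p}$ has probability at most $p^{-N}$. So for $p\ge10$, with probability tending to one,
\begin{equation}\label{eq:sup}
\sup_{\Sph}|H|\le3\kappa .
\end{equation}
The noise therefore has a small amplitude when $\kappa$ is small. It still creates traps everywhere.

\begin{theorem}\label{thm:land}
For every $L$ there is $K$ with the following property. Let $p\ge K$ and $\Delta_p\le L$, let $f$ be $L$-smooth, and let $z\in\Sph$. For large $N$, with probability at least $1-6e^{-N/4}$, the loss $\mathcal L=-f-H$ has at least $e^{N/4}$ local minima within distance $K/\sqrt p$ of $z$. They lie in disjoint caps, and on the boundary of each cap the loss exceeds the enclosed minimum by at least $\vartheta$.
\end{theorem}

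\begin{proof}
By a volume argument in the tangent space, a cap of radius $r\le1/2$ contains $(r/2r')^{N-1}$ points at mutual distance at least $r'$. Fix a large $\Lambda=\Lambda(L)$. For a suitable $K'=K'(\Lambda)$, any cap of radius $K'/\sqrt p$ contains $\lceil e^{\Lambda^2N/2}\rceil$ points at mutual distance at least $\Lambda/\sqrt p$. The values of $h$ at these points have correlations at most $e^{-\Lambda^2/2}$. Their maximum thus has mean at least $\Lambda-1$, and it is at least $\Lambda-2$ except with probability $e^{-N/2}$.

For each of these points $x$ let
\[
Z_x=\sup_{y\in\Sph,\ \|y-x\|=p^{-1/2}}\Big[h(y)-\big(1-\tfrac1{2p}\big)^ph(x)\Big].
\]
This variable is independent of $h(x)$, and $\E Z_x\le1$ by \eqref{eq:cap}. The probability that some $x$ has both $h(x)\ge\Lambda-2$ and $Z_x\ge1+2\sqrt\Lambda$ is at most
\[
2\exp\big(N[\Lambda^2/2-(\Lambda-2)^2/2-2\Lambda]\big)=2e^{-2N}.
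\]
Except with probability $3e^{-N/2}$, the best point $x$ therefore satisfies, for all $y$ at distance $p^{-1/2}$ from it,
\[
h(x)-h(y)\ge(1-e^{-1/2})(\Lambda-2)-1-2\sqrt\Lambda\ge1+L^{3/2}.
\]
Also $|f(x)-f(y)|\le L/\sqrt p\le L^{3/2}\vartheta$. Hence $\mathcal L(y)\ge\mathcal L(x)+\vartheta$, and the cap of radius $p^{-1/2}$ around $x$ contains a local minimum as required. We apply this in $\lceil e^{N/4}\rceil$ caps of radius $K'/\sqrt p$ whose centers are $3(K'+1)/\sqrt p$ apart. They fit within distance $K/\sqrt p$ of $z$ when $K$ is large.
\end{proof}

A union bound extends the conclusion to all points $z$ of a deterministic curve of bounded length. In particular it holds all along the smooth trajectory $y_u$.

\section{Gradient Flow Analysis}\label{sec:gf}

\begin{theorem}\label{thm:main}
For all $L\ge1$, $U>0$ and $\delta\in(0,1]$ there is $K$ with the following property. Fix $p\ge K$ and $\Delta_p$ with $\kappa\le1/K$. For each $N$ let $f$ be $L$-smooth, and suppose that
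\begin{equation}\label{eq:path}
\|F(y_u)\|\ge\delta,\qquad \|y_u+y_{u'}\|\ge\delta\qquad\text{for all }u,u'\in[0,U+1].
\end{equation}
Assume one of the following:
\begin{itemize}
\item[\rm(A)] $\Delta_p\ge p^{-1/5}$;
\item[\rm(B)] $\nabla^2f(x)-\nabla^2f(x')$ has rank at most $L$ for all $x,x'\in\Sph$.
\end{itemize}
Then, with probability tending to one as $N\to\infty$, there are a time $t_U$ and a continuous non-decreasing map $u(\cdot)$ from $[0,t_U]$ onto $[0,U]$ such that
\begin{equation}\label{eq:main}
\sup_{t\le t_U}\|x_t-y_{u(t)}\|\le K\sqrt\kappa,\qquad
t_U\le K_*\,\frac{\log(2/a)}{\delta^2a^3}\,\big(f(y_U)-f(x_0)\big).
\end{equation}
Here $a=\min\{1,\delta\sqrt{\Delta_p}/30\}$ and $K_*$ is an absolute constant.
\end{theorem}

For fixed $\Delta_p$, however small, (A) holds and $\kappa\to0$ as $p\to\infty$. The time $t_U$ is then bounded uniformly in $N$ and $p$.

The first condition in \eqref{eq:path} holds for some $\delta$ as soon as the initial force is of order one, because $\|F(y_u)\|\ge e^{-3Lu}\|F(x_0)\|$. The second one keeps the path away from its own antipodes, where the noise repeats itself since $H(-x)=\pm H(x)$.

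If the force is of order $\delta\le\Delta_p^{-1/2}$ along the path, \eqref{eq:main} gives a mean velocity at least of order $\delta^4\Delta_p^{3/2}$, up to a logarithm. This is the exponent predicted in \cite{thalmann}.

The mechanism is the following. If the flow is nearly at rest, $H$ must be close to its threshold value $2\sigma/p$, since otherwise the response grows exponentially. The same value is the largest that a Lipschitz algorithm can reach. These two bounds were matched in \cite{sellke} for Langevin dynamics without $f$. Now at rest $\nabla H$ must also balance $F$. A small step against $F$ would then raise $H$ above the threshold, and this step is itself a Lipschitz algorithm. So the flow cannot rest. We show next that its memory is positive and short-ranged in space, and a maximum principle then keeps it near the smooth trajectory.

\subsection{Dynamical Equations}

We normalize $f(x_0)=0$. Let $V(x)=(I-xx^T)\nabla(f+H)(x)$, and let $J(t,s)$ solve $\partial_tJ=DV(x_t)J$ with $J(s,s)=I$. Write $\ntr=N^{-1}\mathrm{tr}$, $\bar x_t=\E x_t$ and $\|X\|_2^2=\E\|X\|^2$. We use the limits as $N\to\infty$
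\begin{gather*}
C(t,s)=\lim\E\ip{x_t}{x_s},\qquad R(t,s)=\lim\E\,\ntr J(t,s),\qquad \mu(t)=\lim\E\mu_t,\qquad e(t)=\lim\E H(x_t),\\
\En(t)=\lim\E(f+H)(x_t),\qquad d(t)=\lim\|\dot x_t\|_2,\qquad \phi(t)=\lim f(\bar x_t),\\
\Phi(t,u)=\lim\tfrac12\|x_t-y_u\|_2^2=1-\lim\ip{\bar x_t}{y_u}.
\end{gather*}
For a product $\Pi=\nabla^2f(x_{t_1})\cdots\nabla^2f(x_{t_k})$ we also use $R_\Pi(t,s)=\lim\E\,\ntr[\Pi J(t,s)]$.

These limits exist along subsequences. By the bounds in Appendix~\ref{app}, the functions above are bounded and equicontinuous on compact sets of times. So are $f(y_u)$ and the first derivatives of the functions defining $\En$, $\phi$ and $\Phi$. Every subsequence thus has a further one on which all of them converge locally uniformly, and it is enough to prove the theorem there. We omit terms that vanish as $N\to\infty$.

Put
\[
B=1-C,\qquad \Sigma(t,s)=R(t,s)\,Q''(C(t,s)).
\]
We have $\|\bar x_t-\bar x_s\|^2\le\|x_t-x_s\|_2^2=2B(t,s)$, $\En'=d^2$ and $|\mu-pe|\le L$.

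For a general $f$ the equations of \cite{chs,ck,bdg} do not close on $C$ and $R$. The next lemma gives the part that we need. It is proved in Appendix~\ref{app} by Gaussian integration by parts.

\begin{lemma}\label{lem:eq}
Uniformly over bounded times and deterministic $v$ with $\|v\|\le1$, the variables $\ip{x_t}v$, $f(x_t)$ and $H(x_t+v)$ have vanishing variance, and
\begin{align}
\E H(x_t+v)&=\int_0^tR(t,s)\,Q'\big(C(t,s)+\ip v{\bar x_s}\big)\,ds+o(1),\label{eq:shift}\\
\partial_tR_\Pi(t,s)&=R_{\Pi\nabla^2f(x_t)}(t,s)-\mu(t)R_\Pi(t,s)+\int_s^t\Sigma(t,r)R_\Pi(r,s)\,dr .\label{eq:resp}
\end{align}
Moreover $W\mapsto\sqrt Nx_t$ has a Lipschitz constant bounded in $N$ on a convex set of probability tending to one.
\end{lemma}

Taking $v=0$ gives $e(t)=\int RQ'(C)\,ds$, so $\int\Sigma C\,ds=(p-1)e$. The error in \eqref{eq:shift} is a polynomial in $v$ of degree at most $p$. We may therefore differentiate at $v=0$ and get $\E\nabla H(x_t)=\int\Sigma(t,s)\bar x_s\,ds$. Averaging \eqref{eq:flow} yields
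\begin{equation}\label{eq:mean}
\frac{d\bar x_t}{dt}=\E F(x_t)-\zeta(t)\bar x_t+\int_0^t\Sigma(t,s)(\bar x_s-\bar x_t)\,ds,\qquad
\zeta=pe-\int_0^t\Sigma\,ds=e-\int_0^t\Sigma B\,ds .
\end{equation}

The one result that we take from spin glass theory is due to Huang and Sellke \cite[Theorem 1 and Corollary 1.8]{hs-alg}, see also \cite[Proposition 1.9]{sellke}. \emph{Let $\mathcal A$ map $W$ to the unit ball, with $\sqrt N\mathcal A$ having a Lipschitz constant bounded in $N$. Then for every $\varepsilon>0$, the probability that $H(\mathcal A(W))\ge2\sigma/p+\varepsilon$ is exponentially small in $N$.} By symmetry the same holds for $-H$.

\begin{lemma}\label{lem:alg}
If $v\perp\bar x_t$ is deterministic and $\|v\|\le1$, then $p\,|\E H(x_t+v)|\le2\sigma(1+\|v\|^2)^{p/2}+o(1)$. In particular $p|e|\le2\sigma$, and $|e|\le2\vartheta$.
\end{lemma}

\begin{proof}
Extend $W\mapsto(x_t+v)/\sqrt{1+\|v\|^2}$ from the convex set of Lemma~\ref{lem:eq} by Kirszbraun's theorem, and project onto the unit ball. The projection has a vanishing effect because $\ip{x_t}v\to0$ in probability. The claim follows from the result just quoted, the homogeneity of $H$ and the concentration of $H(x_t+v)$.
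\end{proof}

\subsection{Sign of the Response}

Let $\Gamma_\lambda(t,s)$ solve
\begin{equation}\label{eq:green}
\partial_t\Gamma_\lambda(t,s)=(\lambda-\mu(t))\Gamma_\lambda(t,s)+\int_s^t\Sigma(t,r)\Gamma_\lambda(r,s)\,dr,\qquad\Gamma_\lambda(s,s)=1 .
\end{equation}
Let $\bar\Gamma_\lambda\ge0$ solve the same equation with $|\Sigma|$ in place of $\Sigma$. Put $\ell=1/(4L)$.

\begin{lemma}\label{lem:pos}
We always have $|R|\le\bar\Gamma_L$. Let $I$ be a compact interval with $C\ge0$ on $I\times I$. If $|I|\le\ell$, or if {\rm(B)} holds, then $R(t,s)\ge\Gamma_{-2L}(t,s)>0$ for all $s\le t$ in $I$.
\end{lemma}

\begin{proof}
Consider the sets $A=[s,t]\setminus\bigcup_{i\le j}(s_i,s_i')$, where $j\ge0$ and $s<s_1<s_1'<\dots<s_j'<t$. Let $\pi_{t,s}$ be the signed measure on these sets with density $e^{-\int_A\mu}\prod_i\Sigma(s_i',s_i)$. Iterating \eqref{eq:green} gives
\[
\Gamma_\lambda(t,s)=\int e^{\lambda|A|}\,d\pi_{t,s},\qquad\bar\Gamma_\lambda(t,s)=\int e^{\lambda|A|}\,d|\pi_{t,s}| .
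\]
By \eqref{eq:resp} and Duhamel's formula,
\[
R_\Pi(t,s)=\Gamma_0(t,s)\lim\E\,\ntr\Pi+\int_s^t\Gamma_0(t,r)R_{\Pi\nabla^2f(x_r)}(r,s)\,dr .
\]
We iterate this from $\Pi=I$. The remainder after $k$ steps is at most $\mathrm{const}^k/k!$. The product $\Gamma_0(t,t_1)\Gamma_0(t_1,t_2)\cdots\Gamma_0(t_k,s)$ is the $\pi_{t,s}$-measure of the sets $A$ that contain $t_1,\dots,t_k$. Hence
\[
R(t,s)=\int w(A)\,d\pi_{t,s},\qquad
w(A)=\sum_{k\ge0}\ \int_{t_1>\dots>t_k,\ t_i\in A}\lim\E\,\ntr\big[\nabla^2f(x_{t_1})\cdots\nabla^2f(x_{t_k})\big].
\]
We have $|w(A)-1|\le e^{L|A|}-1$, which proves the first claim.

If $|A|\le\ell$, then $w(A)\ge2-e^{L|A|}\ge e^{-2L|A|}$. Under (B) every Hessian may be replaced by $\nabla^2f(x_0)$ without changing the limit. Then $w(A)=\lim\ntr e^{|A|\nabla^2f(x_0)}\ge e^{-2L|A|}$ for all $A$. In both cases we get $R(t,s)\ge\Gamma_{-2L}(t,s)>0$, provided $R\ge0$ for all pairs of times in $[s,t]$. Now $R$ is continuous and equals one on the diagonal. If it had a zero in $I$, a zero with $t-s$ minimal would contradict the previous statement.
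\end{proof}

\subsection{Absence of Pinning}

The rest of the proof is a continuity argument. The constants $c>0$ and those in $O(\cdot)$ depend only on $L,U,\delta$. A quantity is called \emph{small} if it can be made smaller than any such constant by taking $K$ large. Set
\[
\Theta=\frac{4L+4}{\delta^2},\qquad\chi=e^{2L\Theta},\qquad\eta=K_1\kappa,\qquad\Psi(t,u)=\Phi(t,u)-\eta\,e^{(6L+1)u}.
\]
The constant $K_1=K_1(L,U,\delta)$ is chosen in Lemma~\ref{lem:tube}, before $K$. It enters the other estimates only through the smallness of $\eta$. We call $t$ \emph{good} if for all $s\le t$
\[
\text{(G1)}\ \int_0^s\bar\Gamma_L(s,r)\,dr\le2\chi,\qquad
\text{(G2)}\ \min_{u\in[0,U+1]}\Psi(s,u)\le0,\qquad
\text{(G3)}\ \En(s)\le f(y_{U+1/2}).
\]
All three hold strictly at time zero. Let $u_s$ be a minimizer in (G2). At good times
\begin{equation}\label{eq:rho}
\|x_s-y_{u_s}\|_2\le\rho:=\sqrt{2\eta}\,e^{(3L+1)(U+1)},\qquad|\En(s)-f(y_{u_s})|\le L\rho+2\vartheta,
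\end{equation}
and $\rho$ is small. Since $\frac d{du}f(y_u)=\|F(y_u)\|^2$, for $u\le u'$ we have
\begin{equation}\label{eq:mono}
L\|y_{u'}-y_u\|\ge f(y_{u'})-f(y_u)\ge\max\big\{\delta\|y_{u'}-y_u\|,\ \delta^2(u'-u)\big\}.
\end{equation}
Together with \eqref{eq:path}, these bounds give three facts about good times:
\begin{itemize}
\item[(F1)] $u_s<U+1$;
\item[(F2)] $C(s,s')\ge-1+\delta^2/8$;
\item[(F3)] if $\En$ increases by at most $\delta$ on an interval $I$, then $C\ge0$ on $I\times I$.
\end{itemize}

We say that $s\le t$ is \emph{near} $t$ if $B(t,s)\le\beta:=4\log p/p$, and \emph{far} otherwise. If $s$ is near $t$, then
\begin{equation}\label{eq:omega}
\En(t)-\En(s)\le\omega:=L\sqrt{2\beta}+4\vartheta,
\end{equation}
and $\omega$ is small.

Far times are negligible. Let $t$ be good, and let $v\perp\bar x_t$ with $\|v\|\le p^{-1/2}$. For far $s$ we have $|\ip v{\bar x_s}|\le\sqrt{2B/p}\le B/8$. With (F2), it follows that $q_s=C(t,s)+\ip v{\bar x_s}$ satisfies $|q_s|\le1-7\beta/8$, so $|q_s|^{p-2}\le p^{-3}$. By (G1) and Lemma~\ref{lem:pos},
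\begin{equation}\label{eq:far}
\int_{\rm far}|R(t,s)|\max\big\{|Q'(q_s)|,|Q''(q_s)|\big\}\,ds\le\frac{2\chi\vartheta^2}p .
\end{equation}

Let $K_0$ be a large absolute constant, and define
\[
\nu=\frac{\delta^2a^3}{1800\log(K_0/a)},\qquad
\tau=\frac{\log(K_0/a)}{a^2\sigma}\ \text{ if }a<1,\qquad\tau=0\ \text{ if }a=1 .
\]
When $a<1$ we have $a^2\sigma\ge c/\vartheta$ and $\log(K_0/a)\le\log p$. So $\tau=O(\kappa)$ is small.

\begin{lemma}\label{lem:speed}
Let $t$ be good. Then
\begin{itemize}
\item[\rm(i)] $R(t,s)>0$ for every $s$ near $t$;
\item[\rm(ii)] $\En(t)-\En(s)\ge\nu\,(t-s-\tau)$ for every $s\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
In Steps 1 and 2 we assume (i) at all times up to $t$ and deduce (ii). In Step 3 we prove (i).

\emph{Step 1: a slow trajectory is below the threshold.} Let $\mathbf e$ be the unit vector along the component of $F(y_{u_t})$ orthogonal to $\bar x_t$. By \eqref{eq:rho}, $\ip{\E F(x_t)}{\mathbf e}\ge\delta/2$. Equation \eqref{eq:mean} then gives
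\[
\int_0^t\Sigma(t,s)\ip{\bar x_s}{\mathbf e}\,ds\le d(t)-\delta/2 .
\]
Take $v=-a\,\mathbf e/\sqrt p$ in \eqref{eq:shift}. For near $s$ we use $R>0$ and the convexity of $Q'$ on $[0,\infty)$. For far $s$ we use \eqref{eq:far}. This gives
\[
\E H(x_t+v)\ge e(t)+\int_0^t\Sigma(t,s)\ip v{\bar x_s}\,ds-\frac1p\ge e(t)+\frac a{\sqrt p}\Big(\frac\delta2-d(t)\Big)-\frac1p .
\]
Since $(1+a^2/p)^{p/2}\le1+a^2$, Lemma~\ref{lem:alg} yields
\begin{equation}\label{eq:key}
p\,e(t)\le2\sigma(1+a^2)-a\sqrt p\,\big(\delta/2-d(t)\big)+1 .
\end{equation}
The same bound holds at all earlier times.

If $a=1$, then $\sigma\le\delta\sqrt p/30$. With $pe\ge-2\sigma$, inequality \eqref{eq:key} gives $d\ge\delta/4$, and (ii) follows.

If $a<1$, then $\delta\sqrt p\ge30a\sigma$ and $a^2\sigma\ge3L+1$. Using $a\sqrt p\,d\le a^2\sigma+pd^2/\sigma$, we obtain
\begin{equation}\label{eq:mu}
\mu+2L\le(2-11a^2)\sigma+pd^2/\sigma\qquad\text{on }[0,t].
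\end{equation}

\emph{Step 2: below the threshold a slow trajectory is unstable.} Let $a<1$, and let $I=[t'-\tau,t']\subset[0,t]$. Put $\gamma=p\int_Id^2$. We claim that $\gamma>a^3\sigma$. Since $a^3\sigma/p\ge\nu\tau$, summing the claim over consecutive windows gives (ii).

Suppose that $\gamma\le a^3\sigma$. For $s\le r$ in $I$, the Cauchy-Schwarz inequality gives $B(r,s)\le\gamma(r-s)/(2p)\le\beta$. Hence $C(r,s)>0$ and $C(r,s)^p\ge e^{-\gamma(r-s)}$, and Lemma~\ref{lem:pos} applies on $I$. The function $G(r,s)=\exp\big(\int_s^r(\mu+2L)\big)\Gamma_{-2L}(r,s)$ therefore satisfies
\[
\partial_rG(r,s)\ge\sigma^2\int_s^re^{-\gamma(r-r')}G(r,r')G(r',s)\,dr',\qquad G(s,s)=1 .
\]
We compare it with the non-crossing expansion of the response (see \cite{gm}), truncated at a finite depth. Define $g_1=1$, and let $g_{k+1}$ solve $g_{k+1}'=\sigma^2g_k*g_{k+1}$ with $g_{k+1}(0)=1$. Then
\[
G(r,s)\ge e^{-k\gamma(r-s)}g_k(r-s)\qquad\text{for all }k\ge1 .
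\]
This is clear for $k=1$. If it holds for $k$, then $\tilde G=e^{(k+1)\gamma(r-s)}G$ satisfies $\partial_r\tilde G\ge\sigma^2\int_s^rg_k(r-r')\tilde G(r',s)\,dr'$, and so $\tilde G\ge g_{k+1}$.

The Laplace transforms obey $\hat g_{k+1}(\lambda)=1/(\lambda-\sigma^2\hat g_k(\lambda))$. Thus $g_n(z)=(e^{\sigma zA_n})_{11}$, where $A_n$ is the adjacency matrix of the path with $n$ vertices. We keep only its top eigenvalue and take $n=\lceil\pi/a\rceil\le5/a$:
\[
g_n(z)\ge\frac2{n+1}\sin^2\Big(\frac\pi{n+1}\Big)\exp\Big(2\sigma z\cos\frac\pi{n+1}\Big)\ge n^{-3}e^{(2-a^2)\sigma z}.
\]
We combine this with \eqref{eq:mu}, with $pQ'(C(t',s))\ge\sigma^2e^{-\gamma(t'-s)}$, and with the bounds $(n+1)\gamma\le6a^2\sigma$ and $\gamma/\sigma\le1$. For $s\in I$ we find
\[
p\,R(t',s)\,Q'(C(t',s))\ge c_0a^3\sigma^2e^{a^2\sigma(t'-s)},
\]
where $c_0>0$ is absolute. Now integrate over $s\in[0,t']$. Near times outside $I$ contribute a non-negative amount, and far times are bounded by \eqref{eq:far}. Therefore
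\[
2\sigma\ge p\,e(t')\ge c_0a\sigma\,(K_0/a-1)-1\ge c_0(K_0-1)\sigma-1 .
\]
Since $\sigma\ge1$, this is false for $K_0$ large. The claim follows.

\emph{Step 3: positivity.} Let $s$ be near $t$. By \eqref{eq:omega} and (F3), $C\ge0$ on $[s,t]^2$. Lemma~\ref{lem:pos} proves (i) under (B). It also proves it under (A) once we know that $t-s\le\ell$.

Under (A), $\omega=O(p^{-2/5})$ and $1/\nu=O(p^{3/10}\log p)$. So $\tau+\omega/\nu\le\ell/2$. We use induction on $t$ in steps of $\ell/2$. There is nothing to prove for $t\le\ell$. If (i) holds up to time $t-\ell/2$, then so does (ii). A near time $s\le t-\ell/2$ then satisfies
\[
\omega\ge\En(t-\ell/2)-\En(s)\ge\nu\,(t-\ell/2-s-\tau),
\]
which gives $t-s\le\ell$.
\end{proof}

\subsection{Following the Smooth Flow}

Let $t$ be good. On near times $\Sigma\ge0$ and $C\ge1/2$. By \eqref{eq:far} and Lemma~\ref{lem:alg},
\[
\int_{\rm near}\Sigma\,ds\le2\int_{\rm near}\Sigma C\,ds\le2(p-1)e(t)+\frac{4\chi\vartheta^2}p\le5p\vartheta .
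\]
Multiplying by $\beta$ gives $\int_{\rm near}\Sigma B\,ds\le20\kappa$. Write $\Sigma_-$ for the negative part of $\Sigma$. Using \eqref{eq:far} again,
\begin{equation}\label{eq:memory}
|\zeta(t)|+\int_0^t|\Sigma|B\,ds+\int_0^t\Sigma_-\,ds=O(\kappa).
\end{equation}
So the memory term in \eqref{eq:mean} is a friction. It may be very strong, but it only pulls the trajectory towards nearby points of its past. We now show that (G1) and (G2) hold strictly at good times.

\begin{lemma}\label{lem:chi}
If $t$ is good, then $\int_0^t\bar\Gamma_L(t,s)\,ds\le\chi$.
\end{lemma}

\begin{proof}
Take the scalar product of \eqref{eq:mean} with $\nabla f(\bar x_t)$. By \eqref{eq:rho} we have $\ip{\nabla f(\bar x_t)}{\E F(x_t)}\ge\delta^2-O(\rho)$. Taylor's formula gives $\ip{\nabla f(\bar x_t)}{\bar x_s-\bar x_t}=\phi(s)-\phi(t)+O(B)$. With \eqref{eq:memory},
\[
\phi'(t)\ge\frac{\delta^2}2+\int_0^t\Sigma(t,s)\big(\phi(s)-\phi(t)\big)\,ds .
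\]
Let $\psi=e^{\Theta\phi}$. Then $\psi(s)/\psi(t)=1+\Theta(\phi(s)-\phi(t))+O(B)$. Also $\mu-\int\Sigma\,ds\ge\zeta-L$. Using \eqref{eq:memory} once more,
\[
\psi'(t)+(\mu(t)-L)\psi(t)-\int_0^t|\Sigma(t,s)|\psi(s)\,ds\ge\Big(\frac{\Theta\delta^2}2-2L-O(\kappa)\Big)\psi(t)\ge\psi(t).
\]
This holds at all good times, so Duhamel's formula gives $\psi(t)\ge\int_0^t\bar\Gamma_L(t,s)\psi(s)\,ds$. Finally $\psi(t)/\psi(s)\le e^{2L\Theta}=\chi$.
\end{proof}

\begin{lemma}\label{lem:tube}
The constant $K_1$ can be chosen so that $\min_u\Psi(t,u)<0$ at every good time.
\end{lemma}

\begin{proof}
Suppose that $\Psi(t,u)=0$ at $u=u_t$. Then $t>0$. For $u'\in[0,U+1]$,
\[
\Phi(t,u')-\Phi(t,u)=\tfrac12\|y_{u'}-y_u\|^2-\ip{\bar x_t-y_u}{y_{u'}-y_u}.
\]
We bound the first term by \eqref{eq:mono}. In the second we expand $y_{u'}-y_u=(u'-u)F(y_u)+O((u'-u)^2)$. This gives
\[
\Psi(t,u')\ge(u'-u)\,\partial_u\Psi(t,u)+\Big(\frac{\delta^4}{2L^2}-O(\rho+\eta)\Big)(u'-u)^2\ge c\,(u'-u)^2,
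\]
because the first-order term is non-negative at a minimizer. For $s\le t$ we have $\Psi(s,u_s)\le0$, and therefore
\begin{align*}
\Phi(s,u)-\Phi(t,u)&=\Psi(s,u_s)-\Psi(t,u_s)+\ip{\bar x_t-\bar x_s}{y_u-y_{u_s}}\\
&\le-c\,(u-u_s)^2+L\sqrt{2B(t,s)}\,|u-u_s|\ \le\ \frac{L^2}{2c}\,B(t,s).
\end{align*}
As $s\uparrow t$, $B(t,s)$ vanishes quadratically. Hence $\partial_t\Phi(t,u)\ge0$. By (F1) we also have $\partial_u\Psi(t,u)\ge0$. Since $\Phi(t,u)=\eta e^{(6L+1)u}$, these give
\[
(\partial_t+\partial_u)\Phi(t,u)\ge(6L+1)\Phi(t,u).
\]
On the other hand, \eqref{eq:mean}, \eqref{eq:memory} and the bound on $\Phi(s,u)-\Phi(t,u)$ give
\begin{align*}
(\partial_t+\partial_u)\Phi&=\E\ip{F(x_t)-F(y_u)}{x_t-y_u}+\zeta\,(1-\Phi)+\int_0^t\Sigma(t,s)\big[\Phi(s,u)-\Phi(t,u)\big]ds\\
&\le6L\Phi+K_2\kappa,
\end{align*}
where $K_2$ depends only on $L,U,\delta$. Thus $K_1\kappa=\eta\le\Phi(t,u)\le K_2\kappa$. The choice $K_1=2K_2$ excludes this.
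\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The good times form a closed interval $[0,t_*]$, which is bounded by Lemma~\ref{lem:speed}(ii) and (G3). By Lemmas~\ref{lem:chi} and \ref{lem:tube}, conditions (G1) and (G2) are strict at $t_*$. By continuity, $\En(t_*)=f(y_{U+1/2})$.

Hence $\En$ reaches $f(y_U)+\delta^2\min\{1,U\}/2$ at some time $t_1\le t_*$. Since $f(y_U)\ge\delta^2U$ and $\tau$ is small, Lemma~\ref{lem:speed}(ii) gives $t_1\le2f(y_U)/\nu$.

By Lemma~\ref{lem:eq} and equicontinuity, $(f+H)(x_t)\to\En(t)$ and $\frac12\|x_t-y_u\|^2\to\Phi(t,u)$ in probability, uniformly in $t\le t_*$ and $u\le U+1$. Define the time change by matching the decrease of the two losses:
\[
f(y_{u(t)})=\mathcal L(x_0)-\mathcal L(x_t).
\]
It is continuous and non-decreasing. With probability tending to one it reaches $U$ at a time $t_U\le t_1$. For $t\le t_U$, \eqref{eq:rho} and \eqref{eq:mono} give
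\[
\|x_t-y_{u(t)}\|\le\rho+\frac{L\rho+2\vartheta}\delta+o(1)\le K\sqrt\kappa .\qedhere
\]
\end{proof}

\section{Comparison with Maximum-Likelihood Approximate Message Passing}

We return to the loss \eqref{eq:smt}. As in the dynamical equations of \cite{passed}, the flow starts from a positive overlap that does not depend on $N$:
\[
x_0=m_0x^*+\sqrt{1-m_0^2}\,z,
\]
where $z$ is an independent uniform unit vector orthogonal to $x^*$. The overlap of ML-AMP is described in \cite{passed} by the state evolution
\begin{equation}\label{eq:se}
m_{k+1}=\frac{b_k}{\sqrt{b_k^2+1/\Delta_2+1/\Delta_p}},\qquad b_k=\frac{m_k}{\Delta_2}+\frac{m_k^{p-1}}{\Delta_p}.
\end{equation}

\begin{theorem}\label{thm:smt}
For all $\Delta_2\in(0,1)$, $m_0\in(0,1)$ and $\varepsilon>0$ there is $K$ such that the following holds when $p\ge K$ and $\Delta_p\ge K(\log p)^2/p$. With probability tending to one as $N\to\infty$, the gradient flow of \eqref{eq:smt} satisfies
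\[
\big|\ip{x_t}{x^*}-\sqrt{1-\Delta_2}\,\big|\le\varepsilon\qquad\text{for all }t\ge K(1+\Delta_p^{-2}).
\]
The iteration \eqref{eq:se}, started from the same $m_0$, satisfies
\[
\limsup_{k\to\infty}m_k^2\le\big(1-\Delta_2-\Delta_2^2/\Delta_p\big)_++\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{The smooth flow.} Let $\lambda_1$ and $v_1$ be the top eigenvalue and eigenvector of $M$, with $\ip{v_1}{x^*}\ge0$. For $\Delta_2<1$ it is known \cite{bgn} that $\lambda_1\to1+1/\Delta_2$, that $\ip{v_1}{x^*}\to\sqrt{1-\Delta_2}$, and that the other eigenvalues are asymptotically at most $2/\sqrt{\Delta_2}$ in modulus. So with probability tending to one $\|M\|_{\rm op}$ is bounded and the spectral gap is at least a constant $g>0$.

The flow of $f_0(x)=\frac12\ip x{Mx}$ is $\hat y_u=e^{uM}x_0/\|e^{uM}x_0\|$. Put $\alpha_u=\ip{\hat y_u}{v_1}$. Then $\alpha_0\to m_0\sqrt{1-\Delta_2}\in(0,1)$. The ratio $\sqrt{1-\alpha_u^2}/\alpha_u$ decays at an exponential rate between $g$ and $2\|M\|_{\rm op}$. Given a small $\varepsilon'>0$, choose $U$ such that $f_0(\hat y_U)\ge\lambda_1/2-\varepsilon'$. There are constants $\delta,c>0$ such that on $[0,U+1]$
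\[
\Big\|\frac{d\hat y_u}{du}\Big\|\ge\frac{d\alpha_u}{du}\ge g\alpha_u(1-\alpha_u^2)\ge2\delta,\qquad
\ip{\hat y_u}{\hat y_{u'}}>0,\qquad|\ip{\hat y_u}{x^*}|\le1-4c .
\]
For the last bound, test against the bounded vector $e^{-uM}z$. Its scalar product with $\hat y_u$ is $\sqrt{1-m_0^2}/\|e^{uM}x_0\|$, which is bounded below. Its scalar product with $x^*$ vanishes as $N\to\infty$, because $z$ is independent of $M$.

\emph{The rough flow.} Let $\varphi$ be smooth, equal to one on $[-1+2c,1-2c]$ and zero outside $[-1+c,1-c]$. Set
\[
f(x)=f_0(x)+\vartheta^2\varphi(\ip x{x^*})\ip x{x^*}^p .
\]
The added term has derivatives $O(p^3(1-c)^p)$ up to third order. Hence $f$ is $L$-smooth with $L$ independent of $p$, and it satisfies (B). By Gronwall's lemma its flow $y_u$ tends to $\hat y_u$ on $[0,U+1]$ as $p\to\infty$, uniformly in $N$. So \eqref{eq:path} holds for large $p$.

We apply Theorem~\ref{thm:main} conditionally on $x^*$, $M$ and $x_0$. For $K$ large, the flow of $-f-H$ stays in $|\ip x{x^*}|<1-2c$ up to the time $t_U\le K(1+\Delta_p^{-2})$. It therefore coincides with the flow of \eqref{eq:smt} up to that time. Moreover $f_0(x_{t_U})\ge\lambda_1/2-2\varepsilon'$ and $\ip{x_{t_U}}{v_1}>0$.

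By \eqref{eq:sup}, $|\mathcal L+f_0|\le\vartheta^2+3\kappa\le\varepsilon'/2$ on the whole sphere. The loss never increases, so $f_0(x_t)\ge\lambda_1/2-3\varepsilon'$ for all $t\ge t_U$. This gives $1-\ip{x_t}{v_1}^2\le6\varepsilon'/g$. By continuity $\ip{x_t}{v_1}$ stays positive. The first claim follows when $\varepsilon'$ is small enough.

\emph{State evolution.} Let $\bar m=\max\{m_0,\sqrt{1-\Delta_2/2}\}<1$ and $\lambda=1/\Delta_2+p\,\bar m^{p-2}$. Since $1/\Delta_p\le p$, the map in \eqref{eq:se} is bounded on $[0,\bar m]$ by the increasing map
\[
m\mapsto\frac{\lambda m}{\sqrt{\lambda^2m^2+1/\Delta_2+1/\Delta_p}} .
\]
The iterates of this map converge monotonically to $m_\infty$, where $m_\infty^2=\big(1-(1/\Delta_2+1/\Delta_p)/\lambda^2\big)_+$. As $p\to\infty$ we have $\lambda\Delta_2\to1$. For large $p$ this gives $m_\infty\le\bar m$, so the comparison holds at every step, and it gives the stated bound.
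\end{proof}

The overlap reached by GF is asymptotically the best possible. By the replica-symmetric formula of \cite{marvels}, the largest squared overlap attainable from the matrix and the tensor is the maximizer $q\in[0,1)$ of
\[
\tfrac12\log(1-q)+\frac q2+\frac{q^2}{4\Delta_2}+\frac{\vartheta^2q^p}2 .
\]
It tends to $(1-\Delta_2)_+$ as $\vartheta\to0$. So for every fixed $\Delta_p$, as $p\to\infty$, GF attains both the information-theoretic threshold $\Delta_2=1$ and the Bayes-optimal overlap, while ML-AMP attains neither. By Theorem~\ref{thm:land}, applied to the function $f$ in the proof, the flow has exponentially many local minima within a vanishing distance at every moment of its approach to the signal.

\section{Discussion}

We proved that in high dimension a short-range Gaussian perturbation can slow gradient flow down but does not stop it or change its path. The result holds for a general smooth loss, and it holds when the perturbation dominates the gradient and places spurious minima all along the trajectory. In this class of problems neither the number of spurious minima nor their distance from the trajectory decides whether descent succeeds. What matters is that a minimum able to withstand a force lies deeper in the noise than a Lipschitz algorithm can reach.

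The theorems have three limitations. First, the order $p$ must be large in terms of $m_0$. They do not determine the GF threshold for $p=3,4$, nor for fixed $p$ as $m_0\to0$, nor from a uniformly random start. They do show that the threshold conjectured in \cite{afraid}, which tends to zero as $p\to\infty$, fails to describe any fixed initial overlap at large $p$. Second, we obtain only the lower bound in the creep law. Third, for $\Delta_p<p^{-1/5}$ we need condition (B), which is used only for the sign of the response.

The parameter $\vartheta$ is, for large $p$, the effective temperature of the aging solution of \cite{ck}. We expect that for $\vartheta$ of order one GF behaves like Langevin dynamics on the smooth loss at temperature $\vartheta$, for as long as that dynamics lowers the loss. This is a conjecture. If it holds, the condition on $\kappa$ in Theorem~\ref{thm:main} is optimal up to the logarithm.

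\appendix

\section{Derivation of the Dynamical Equations}\label{app}

We prove Lemma~\ref{lem:eq}. Here $p$, $\Delta_p$, $L$, the time horizon and the length of $\Pi$ are fixed. Let $Z$ be $N^{-1/2}$ times the injective norm of $W$. By a net argument, $Z$ has Gaussian tails uniformly in $N$. On the ball of radius two, all derivatives of $H$ have operator norm at most a constant times $Z$.

In this appendix $O(\cdot)$ hides a factor $e^{\mathrm{const}\,(1+Z)}$, all of whose moments are bounded in $N$. By Gronwall's lemma, $\|J\|_{\rm op}=O(1)$. The same bound holds for $\|\dot x_t\|$, $\|\ddot x_t\|$ and the time derivatives of $J$. Together with the smoothness of $f$, this gives the equicontinuity used in Section~\ref{sec:gf}.

\subsection{Concentration}

Write $P_r=I-x_rx_r^T$, so that $DV(x_r)=P_r\nabla^2(f+H)-\mu_rI-x_r\nabla(f+H)^T$. Replace $H$ by $H+\epsilon h$, and denote the derivative at $\epsilon=0$ by a prime. Then
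\begin{equation}\label{eq:var}
x_t'=\int_0^tJ(t,r)P_r\nabla h(x_r)\,dr,\qquad
J'(t,s)=\int_s^tJ(t,r)\big[P_r\nabla^2h(x_r)+S_r\big]J(r,s)\,dr,
\end{equation}
where
\[
S_r=-\ip{x_r}{\nabla h(x_r)}I-x_r\nabla h(x_r)^T+D^2V(x_r)[x_r'] .
\]
The matrices $S_r$ and $\Pi'$ are linear in the gradients of $h$ along the trajectory. More precisely, each is a bounded sum or integral of terms $S(\nabla h(x_{r'}))$, where $S$ is a linear map that does not depend on $h$ and satisfies
\begin{equation}\label{eq:S}
\|S(b)\|_{\rm F}=O(\sqrt N)\,\|b\| .
\end{equation}

A change of $W$ of unit Euclidean norm gives an $h$ whose value and derivatives have norm $O(N^{-1/2})$. By \eqref{eq:var}, $\|x_t'\|=O(N^{-1/2})$ and $\ntr J'=O(N^{-1/2})$. The first bound is the Lipschitz claim, on the convex set $\{Z\le Z_0\}$ with $Z_0$ a large constant. By the Gaussian Poincar\'e inequality, each of $\ip{x_t}{x_s}$, $\ip{x_t}v$, $f(x_t)$, $H(x_t+v)$, $\mu_t$ and $\ntr J(t,s)$ has variance at most $\mathrm{const}/N$. We may therefore replace them by their means in the expectations below.

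\subsection{Integration by Parts}

Now let $h$ be an independent copy of $H$. If $\Xi(h;H)$ is linear in $h$, Gaussian integration by parts reads
\begin{equation}\label{eq:stein}
\E\,\Xi(H;H)=\E\,\frac d{d\epsilon}\Xi(h;H+\epsilon h)\Big|_{\epsilon=0}.
\end{equation}
Let $x,y$ be bounded vectors and $X$ a matrix of bounded operator norm, all independent of $h$. Write $O_*(1)$ for a matrix of bounded nuclear norm. Differentiating the covariance $Q(\ip xy)/N$ gives
\begin{align}
\E_h\ip{\nabla h(x)}{X\nabla h(y)}&=Q'(\ip xy)\,\ntr X+O(1/N),\label{eq:c1}\\
\E_h\big[\nabla^2h(x)X\nabla^2h(y)\big]&=Q''(\ip xy)\,(\ntr X)\,I+O_*(1),\label{eq:c2}\\
\E_h\,\nabla^3h(x)[X\nabla h(y)]&=O_*(1),\label{eq:c3}\\
\big\|\E_h[\partial_jh(y)\,\nabla^2h(x)]\big\|_{\rm F}&=O(1/N)\quad\text{for each }j.\label{eq:c4}
\end{align}

Take first $\Xi(h;H)=h(x_t+v)$. By \eqref{eq:var}, \eqref{eq:stein} and \eqref{eq:c1},
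\[
\E H(x_t+v)=\E\int_0^tQ'\big(\ip{x_t+v}{x_r}\big)\,\ntr J(t,r)\,dr+o(1),
\]
uniformly in $v$. Concentration gives \eqref{eq:shift}.

Next, the rank-one terms of $DV$ contribute $O(1/N)$ to a normalized trace. So
\[
\partial_t\,\ntr[\Pi J]=\ntr[\Pi\nabla^2f(x_t)J]-\mu_t\,\ntr[\Pi J]+\ntr[\Pi\nabla^2H(x_t)J]+O(1/N).
\]
We apply \eqref{eq:stein} to $\Xi(h;H)=\ntr[\Pi\nabla^2h(x_t)J(t,s)]$. The derivative has three kinds of terms.
\begin{itemize}
\item The term $P_r\nabla^2h(x_r)$ in $J'$ gives, by \eqref{eq:c2},
\[
\int_s^tQ''(\ip{x_t}{x_r})\ \ntr J(t,r)\ \ntr[\Pi J(r,s)]\,dr+O(1/N).
\]
\item The variation of the point in $\nabla^2h(x_t)$ gives $O(1/N)$, by \eqref{eq:c3}.
\item The terms $S_r$ and $\Pi'$ give expressions $\ntr[\nabla^2h(x_t)S(\nabla h(x_{r'}))]$ with $S$ as in \eqref{eq:S}. Expand $\nabla h(x_{r'})$ in its $N$ coordinates and use \eqref{eq:c4}. The mean over $h$ is at most $N^{-1}\cdot N\cdot O(1/N)\cdot O(\sqrt N)=O(N^{-1/2})$.
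\end{itemize}
We integrate in $t$, use concentration and pass to the limit. This gives \eqref{eq:resp} and completes the proof. \qed

\end{document}
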